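# Sharp limits on the capture time of spatial-error gradient controllers for the unicycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Hampsey, van Goor and Mahony track unicycle trajectories by projecting the gradient of a Lyapunov function of the spatial group error onto the actuated directions. Their controller is locally exponentially stable along bounded, persistently exciting references with bounded inputs. In this paper, we determine how quickly such a design can close a large distance $D$ along references of this class. We show that the original controller needs time of order $D^2$ on a circle centred at the origin, from every initial heading, and we compute the leading constant. We go on to prove a lower bound for every $C^2$ Lyapunov function that is semialgebraic or, more generally, definable in an o-minimal structure: for any constant gains, some reference forces a worst-case time of order at least $D$. If the gains are definable functions of the error, and the ratio of speed gain to steering gain is $O(D^\alpha)$ with $0\le\alpha<1$, the bound becomes $D^{1-\alpha}$. Explicit controllers attain all of these orders. At $\alpha=1$, a simple reduction of the steering gain gives capture in time $O(\log D)$ along every reference of the class, while retaining almost-global convergence.

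## 1 Introduction

A tracking controller for a wheeled robot must bring the vehicle near its reference and then keep it there. Linearisation describes the second task but says little about the first. A vehicle that cannot move sideways may be far from its target and still make almost no progress towards it.

Most unicycle tracking controllers use a body-fixed error, following Kanayama et al. (1990). In Panteley et al. (1998), a cascade design gives exponential tracking when the reference turning rate is persistently exciting. In Jiang et al. (2001), steering terms are divided by a function of the position error in order to respect input bounds. More recently, Krstic and Pettersen (2026) obtain exponential estimates in polar coordinates for the approach to a moving leader.

In Hampsey et al. (2023), the spatial, or right-invariant, error is used instead. This error is synchronous, meaning that feed-forward alone holds it constant. Any function of the error can therefore be made non-increasing by projecting its gradient onto the inputs, as in the damping control of Jurdjevic and Quinn (1978). The method is extended to left-invariant systems on Lie groups in Hampsey et al. (2024). The exponential rates obtained in these papers are local. The 2023 paper also asks how the origin of the inertial frame should be chosen, and frame dependence is again left for future work in Hampsey et al. (2026). The closest lower bounds that we know are those of Chitour et al. (2020), on the worst-case exponential rate of persistently excited linear gradient flows. The obstruction studied here is nonlinear and is invisible in the linearisation.

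In this paper, we ask how far the local exponential rate can be extended to large errors. For the original controller, we show that the worst-case time is quadratic in the distance. For periodic references that avoid the origin, we also find exactly how the rate at large distances depends on the origin. The main result is a lower bound for the design method itself. Synchrony leaves the designer free to choose the Lyapunov function, but with constant gains no definable choice achieves better than linear time on all bounded, persistently exciting references. The bound identifies the ratio of the two gains as the quantity that must change, and we construct controllers that match it.

## 2 Preliminaries

Let $R(\theta)$ denote the planar rotation by $\theta$, and let $J=R(\pi/2)$. We write an element of $\mathbf{SE}(2)$ as $E=(\theta,p_E)$. It acts on points $a\in\mathbb R^2$ by $Ea=R(\theta)a+p_E$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the solution, the initial time or the distance $D$.

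Fix an o-minimal structure on the real field, and call its sets and maps *definable*. A function on $\mathbf{SE}(2)$ is definable if it is definable in the matrix entries. The reader may take definable to mean semialgebraic. The larger structure $\mathbb R_{\mathrm{an},\exp}$ also contains $\exp$, $\log$, real powers and restricted analytic functions. We use the following facts (van den Dries and Miller, 1996).

- **(D1)** A set described by a first-order formula in definable sets is definable.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(D4)** A definable map on an open subset of $\mathbb R^n$ is $C^1$ on an open subset of full measure.

## 3 Problem Description

The reference unicycle has position $q$, unit heading vector $h$, and piecewise continuous inputs $(\Omega_d,v_d)$:
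$$\dot q=v_dh,\qquad \dot h=\Omega_dJh .$$
The vehicle has position $p$, heading $R(\theta)h$ and inputs $(\Omega,v)$. Its spatial error is $E=(\theta,p_E)$, where $p_E=p-R(\theta)q$. In terms of the correction $\tilde u=(\tilde\Omega,\tilde v)=(\Omega-\Omega_d,v-v_d)$, the error dynamics are
$$\dot\theta=\tilde\Omega,\qquad \dot p_E=R(\theta)(\tilde vh-\tilde\Omega Jq).\tag{1}$$

A reference is **admissible** if $|q|,|v_d|,|\Omega_d|\le M$ for some $M$, and there are $T,\varepsilon>0$ such that
$$\int_t^{t+T}A^\top A\,ds\ge\varepsilon I\quad\text{for all }t\ge0,\qquad A=\begin{pmatrix}1&q^\top J\\0&h^\top\end{pmatrix}.\tag{2}$$
Up to a scaling of the first column of $A$, these are the hypotheses used in Hampsey et al. (2023). Along an admissible reference, $|p_E|$ differs from the physical distance $|p-q|$ by at most $2M$.

Given a $C^2$ function $V:\mathbf{SE}(2)\to\mathbb R$, define
$$f(E)=R(\theta)^\top\nabla_{p_E}V,\qquad \tau(E,a)=\partial_\theta V-f(E)\cdot Ja .$$
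One may think of $f$ as a force and of $\tau(E,a)$ as the torque about the point $a$. By (1),
$$\dot V=\tau(E,q)\,\tilde\Omega+(f\cdot h)\,\tilde v .$$
A **gradient design** is a control law
$$\tilde\Omega=-k_\Omega(E)\,\tau(E,q),\qquad \tilde v=-k_v(E)\,f(E)\cdot h,\tag{3}$$
with positive $C^1$ gains. The **original controller** of Hampsey et al. (2023) has $k_\Omega=k_v=1$ and
$$V=\mathcal L:=2(1-\cos\theta)+\tfrac12|p_E|^2 .$$

For a given design and reference, the **dwell time** $\mathcal T(D)$ is the supremum of the lengths of the time intervals on which some solution satisfies $D\le|p_E|\le4D$. We say that **capture is exponential** if there are $C,\lambda>0$ such that every solution satisfies
$$|p_E(t)|\le Ce^{-\lambda(t-t_0)}|p_E(t_0)|+C,\qquad t\ge t_0\ge0.\tag{4}$$
This implies that $\mathcal T(D)$ is bounded as $D\to\infty$. The additive constant in (4) allows for the unwanted equilibrium at $(\pi,0)$.

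The problem is to find the slowest growth of $\mathcal T(D)$ that a single design can guarantee along all admissible references.

## 4 Large Spatial Errors

Let $z=R(\theta)^\top p_E$, $\rho=|z|=|p_E|$ and $\zeta=(2\sin\theta,z)$. Then (1) gives
$$\dot z=-\tilde\Omega J(z+q)+\tilde vh.\tag{5}$$
For $V=\mathcal L$, the law (3) is $\tilde u=-KA\zeta$, where $K=\operatorname{diag}(k_\Omega,k_v)$. When $\rho>0$, define
$$\hat z=z/\rho,\qquad \xi=\hat z\cdot Jq,\qquad \eta=\hat z\cdot h .$$

**Lemma 4.1.** *For any correction $\tilde u$, one has $\dot{\hat z}=\nu J\hat z$ and*
$$\dot\rho=-\tilde\Omega\xi+\tilde v\eta,\qquad \nu=-\tilde\Omega+O(|\tilde u|/\rho),\qquad \frac{d}{dt}(\hat z\cdot q)=-\nu\xi+v_d\eta.\tag{6}$$

*Proof.* The first two identities are the components of (5) along $\hat z$ and $J\hat z$. The third follows from $J\hat z\cdot q=-\xi$. ∎

For the original controller, $\tilde\Omega=\rho\xi-2\sin\theta$ and $\tilde v=-\rho\eta$. When $\rho$ is large, the steering quickly aligns $z$ with $q$. The distant vehicle then copies the angle $\beta$ between the reference heading $h$ and the reference position $q$. If $\beta$ is a right angle, the vehicle is held side-on to its target. The following theorem makes this picture precise.

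**Theorem 4.2.** *Apply the original controller along an admissible reference.*

1. *For every $D\ge1$, a solution spends total time at most $CD^2$ in $\{D\le\rho\le4D\}$.*

2. *Suppose that $q=re_r$ and $h=Je_r$, where $e_r=(\cos\omega t,\sin\omega t)$ and $r,\omega>0$. There is a $\rho_0$ such that every solution with $\rho(t_0)=D$ satisfies*
$$\big|\rho(t)^2-D^2+2\kappa(t-t_0)\big|\le CD,\qquad \kappa=\omega^2+\frac{\omega^2+2}{r^2},$$
*for as long as $\rho\ge\rho_0$.*

3. *Suppose that the reference is periodic, that $q$ never vanishes, and that the time average $\bar\lambda$ of $\cos^2\beta=(h\cdot q)^2/|q|^2$ is positive. There is a $\rho_0$ such that every solution with $\rho(t_0)=D$ satisfies*
$$\big|\log\rho(t)-\log D+\bar\lambda(t-t_0)\big|\le C$$
*for as long as $\rho\ge\rho_0$.*

*Proof.* We have $\dot{\mathcal L}=-|\tilde u|^2$. In particular, if $\rho(t)\ge1$, then $\rho(s)\le3\rho(t)$ for all $s\ge t$.

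*Claim 1.* Suppose that $\rho(t)\ge1$, and let $\gamma$ be the $L^2$ norm of $\tilde u=-A\zeta$ on $[t,t+T]$. By (1) and (5), $|\zeta(s)-\zeta(t)|\le C\gamma\rho(t)$ on this window. Applying (2) to the constant vector $\zeta(t)$ gives
$$\sqrt\varepsilon\,\rho(t)\le\gamma+C\gamma\rho(t),$$
so $\gamma\ge c$. Thus $\mathcal L$ drops by at least $c^2$ on every window that begins with $\rho\ge1$.

Cover the times at which $D\le\rho\le4D$ by successive non-overlapping windows, each beginning at such a time. At the start of the first window $\mathcal L\le8D^2+4$, so there are at most $CD^2$ windows.

*Claim 2.* Write $z=\rho(\cos\chi\,e_r+\sin\chi\,h)$. The turning rate of the vehicle and its speed correction are
$$\Omega=\omega+r\rho\sin\chi-2\sin\theta,\qquad \tilde v=(\omega-2\sin\theta-\Omega)/r.\tag{7}$$
Equation (5) becomes $\dot z=-\tilde\Omega Jz+(\tilde v-r\tilde\Omega)h$, and $\tilde v-r\tilde\Omega=O(1+|\Omega|)$. Hence
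$$\dot\rho=O(1+|\Omega|),\qquad \dot\chi=-\Omega+O\Big(\frac{1+|\Omega|}{\rho}\Big),\qquad \dot\Omega=-r\rho\,\Omega\cos\chi+O(1+|\Omega|).\tag{8}$$

Put $\Psi=\rho\Omega$. Fix a large constant $\Psi_0$, and then a large $\rho_0\ge\Psi_0$. Whenever $|\Psi|\le\Psi_0$, we have $|\Omega|\le1$, so (7) gives $|\cos\chi|\ge\frac12$ and (8) gives
$$\dot\Psi=-r\rho\,\Psi\cos\chi+O(\rho).$$
The implied constant does not depend on $\Psi_0$. Therefore, at $|\Psi|=\Psi_0$, the quantity $|\Psi|$ is strictly decreasing if $\cos\chi>0$ and strictly increasing if $\cos\chi<0$. An excursion above $\Psi_0$ can only end with $\cos\chi>0$. After that, $\cos\chi$ cannot change sign and no further excursion can start. So the times at which $|\Psi|>\Psi_0$ form a single interval $\mathcal I$, possibly empty.

On $\mathcal I$, the sign of $\Omega$ is constant and $|\dot\chi+\Omega|\le|\Omega|/2$ by (8). By (7), $\sin\chi$ never equals $-\operatorname{sgn}\Omega$. Thus $\chi$ is monotone and changes by at most $2\pi$, which gives $\int_{\mathcal I}|\Omega|\,ds\le4\pi$. Also $|\Omega|\le CD$ by (7).

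Outside $\mathcal I$, we have $|\Omega|\le\Psi_0/\rho\le1$. Summing claim 1 over the shells $4^j\le\rho\le4^{j+1}$ gives $\int\rho^{-1}ds\le CD$. Combining the two parts,
$$\int_{t_0}^t\big(|\Omega|+\Omega^2\big)\,ds\le CD.\tag{9}$$

The mean of $\omega^2+(\omega-2\sin\theta)^2/r^2$ over $\theta$ is $\kappa$. Write this function as $\kappa+P'(\theta)$ with $P$ periodic. Using (7) and $\dot\theta=\Omega-\omega$,
$$\dot{\mathcal L}=-\kappa-P'(\theta)+O(|\Omega|+\Omega^2)=-\kappa+\frac1\omega\frac{d}{dt}P(\theta)+O(|\Omega|+\Omega^2).$$
Since $\mathcal L=\rho^2/2+O(1)$, integrating and applying (9) proves claim 2.

*Claim 3.* For $\rho\ge1$, Lemma 4.1 gives
$$\frac d{dt}\log\rho=-\xi^2-\eta^2+O(1/\rho),\qquad \frac d{dt}(\hat z\cdot q)=\rho\xi^2+O(1).$$
Consider an interval $[t,t']$ of length at most one. By the first identity, $\rho$ changes by a bounded factor on it. The second then gives $\int_t^{t'}\xi^2ds\le C/\rho(t)$.

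The sine of the angle between $\hat z$ and $q$ has modulus $|\xi|/|q|$. The inequality $|\cos^2a-\cos^2b|\le|\sin(a-b)|$ therefore gives $|\eta^2-\cos^2\beta|\le C|\xi|$. By Cauchy–Schwarz,
$$\log\rho(t')-\log\rho(t)=-\int_t^{t'}\cos^2\beta\,ds+O\big(\rho(t)^{-1/2}\big).\tag{10}$$
Choose $\rho_0$ so that the error term is at most $\bar\lambda/2$. Summing (10) gives $\rho(t_0+j)\ge c\rho_0e^{\bar\lambda(n-j)/2}$ for integers $0\le j\le n$, provided that $\rho\ge\rho_0$ up to time $t_0+n$. The errors in (10) are then dominated by a geometric series, and their sum is bounded. This proves claim 3. ∎

## 5 A Lower Bound for Gradient Designs on SE(2)

The stall on the centred circle might appear to be a consequence of the rotational symmetry of $\mathcal L$. We now show that it occurs for every definable Lyapunov function, unless the two gains are scaled differently. Define
$$\Lambda(D)=\max\Big\{1,\ \max_{D\le|p_E|\le4D}\frac{k_v(E)}{k_\Omega(E)}\Big\}.$$

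**Theorem 5.1.** *Consider a gradient design (3) in which $V$ and $k_\Omega$ are definable. There exist an admissible reference with $M=1$ and constants $c,C>0$, all depending on the design, such that*
$$\mathcal T(D)\ge\frac{cD}{\Lambda(D)}-C\qquad\text{for every integer }D\ge1 .$$
*In particular:*

1. *If the gains are constant, the dwell time along this reference grows at least linearly, and capture is not exponential.*
2. *If capture is exponential along every admissible reference, then $\Lambda(D)\ge c'D$ for some $c'>0$ and all large integers $D$.*

No symmetry, convexity or growth condition is imposed on $V$. The idea is to start the vehicle at a heading where the torque vanishes, and to move the reference back and forth at right angles to the force. Neither input then responds to the force, however large it is. The work lies in showing that this state persists for a long time, with constants independent of $D$.

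*Proof.* **Step 1: headings of zero torque.** Consider points $y=(x,a)$ of the box
$$\mathcal Y_D=\big([2D,3D]\times[0,D]\big)\times[0,\tfrac12]^2,$$
and use the norm $\|(x,a)\|=|x|/D+|a|$. The errors that map $a$ to $x$ are
$$E(\theta,y):=\big(\theta,\ x-R(\theta)a\big).$$
All of them satisfy $D\le|p_E|\le4D$. Differentiation gives
$$\frac{\partial}{\partial\theta}V(E(\theta,y))=\tau(E(\theta,y),a).\tag{11}$$

By (D2), choose a minimiser $E_*(y)$ of $V$ among these errors, definably in $y$. Let $R_*(y)$ be its rotation part. By (11), $\tau(E_*(y),a)=0$.

If $f(E_*(y))=0$ for some $y\in\mathcal Y_D$, then $E_*(y)$ is a critical point of $V$. It is then an equilibrium along every reference, and $\mathcal T(D)=\infty$. We may therefore restrict attention to the definable set of $D$ for which this does not happen. Define a unit vector $m(y)$ and positive numbers $F(y)$, $g(y)$ by
$$f(E_*)=|f(E_*)|\,Jm,\qquad F=k_\Omega(E_*)\,|f(E_*)|,\qquad g=\min\{1,1/F\}.$$
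Put $G=g\,(R_*m,\ m)\in\mathbb R^4$, so that $\|G\|\le2g\le2$.

Rescale $\mathcal Y_D$ to the unit cube, and apply Lemma A.1 to the bounded map $(R_*,m,g)$ and the set $\{F\ge1\}$. We obtain constants $\delta>0$ and $L\ge2$, **independent of $D$**, and a closed ball $\mathcal B_{2\delta}\subset\mathcal Y_D$ of radius $2\delta$ about some $y_0=(x_0,a_0)$, on which:

- $R_*=R(\theta_*)$ for a real-valued function $\theta_*$;
- the maps $\theta_*$, $m$ and $G$ are $C^1$ and $L$-Lipschitz;
- either $F\ge1$ everywhere or $F<1$ everywhere.

Let $\mathcal B_\delta$ be the concentric ball of radius $\delta$. Write $\Lambda=\Lambda(D)$, and set
$$w_0=\min\Big\{\frac\delta2,\frac1{2L}\Big\},\qquad \mu=\frac{w_0}{8L},\qquad t_D=\frac{\delta D}{8\Lambda}.$$
Then $\mu\le\delta/32$ and $\mu L\le1/32$. We may assume that $\Lambda/D\le\mu/2$, since the remaining values of $D$ are covered by the constant $C$ in the theorem. In particular, $t_D\ge8$.

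**Step 2: a strip of headings.** Let $y\in\mathcal B_\delta$ and $|w|\le w_0$. The map $y'\mapsto y+wG(y')$ sends $\mathcal B_{2\delta}$ into itself and has Lipschitz constant at most $\frac12$. Its fixed point
$$\bar y=(\bar x,\bar a)=y+wG(\bar y)$$
is continuous in $w$ and $2$-Lipschitz in $y$. A bar will denote evaluation at $\bar y$. Define $\Theta(y,w)=\theta_*(\bar y)$.

The form of $G$ gives $\bar x-\bar R_*\bar a=x-\bar R_*a$, and hence
$$E(\Theta(y,w),y)=E_*(\bar y).$$
This error has zero torque about $\bar a=a+w\bar g\bar m$. Its torque about any point $b$ is therefore
$$\tau(E_*(\bar y),b)=|f(E_*(\bar y))|\,\big(w\bar g-\bar m\cdot(b-a)\big).\tag{12}$$
At this error, and for any reference state $(q,h)$, the law (3) satisfies
$$\tilde\Omega=\bar F\big(\bar m\cdot(q-a)-w\bar g\big),\qquad |\tilde v|\le\Lambda\bar F\,|J\bar m\cdot h|.\tag{13}$$

Define $\theta_\pm(y)=\Theta(y,\pm w_0)$. These functions are $2L$-Lipschitz. We claim that
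$$\theta_-(y)<\theta_*(y)<\theta_+(y).$$
By (12) with $b=a$, the derivative (11) is positive at $\Theta(y,w)$ for every $w>0$. These values of $\Theta$ therefore avoid $\theta_*(y)=\Theta(y,0)$, and by continuity they fill an interval on one side of it. If this were the left side, then $V$ would increase on that interval up to $\theta_*(y)$, contradicting minimality. The argument for $w<0$ is symmetric.

Define the strip
$$\mathcal S=\{(\theta,y):y\in\mathcal B_\delta,\ \theta_-(y)\le\theta\le\theta_+(y)\}.$$
By the intermediate value theorem, every point of $\mathcal S$ has $\theta=\Theta(y,w)$ for some $|w|\le w_0$. Thus (13) applies throughout $\mathcal S$. In the next two steps, we construct a piece of reference for which the solution starting at $(\theta_*(y_0),y_0)$ remains in $\mathcal S$ on $[0,t_D]$.

**Step 3: the case $F\ge1$.** Take $y=(p,q)$, so that the error is $E(\theta,y)$. Solve
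$$\dot\theta=\tilde\Omega,\qquad \dot p=(v_d+\tilde v)R(\theta)h,\qquad \dot q=v_dh,$$
with $h=m(y)$, $v_d=\mu\cos t$ and $\tilde u$ given by (3). The resulting function of time $(q(t),h(t))$ is a unicycle trajectory with continuous inputs. We take it as the reference, and $(\theta,p)$ is then a closed-loop response to it.

Here $\bar F\bar g=1$ and $q=a$, so (13) gives $\tilde\Omega=-w$ in $\mathcal S$. Moreover,
$$|J\bar m\cdot h|=|J\bar m\cdot(m(y)-\bar m)|\le L\|y-\bar y\|\le2Lw_0\bar g\le\bar g .$$
The factor $\bar g$ cancels the possibly very large factor $\bar F$ in (13), leaving $|\tilde v|\le\Lambda$. Hence
$$|\dot p|\le2\Lambda,\qquad \|\dot y\|\le2\Lambda/D+\mu\le2\mu .$$
The boundaries $\theta_\pm(y(t))$ move at speed at most $4L\mu=w_0/2$, whereas $\dot\theta=\mp w_0$ on them. So the solution cannot reach either boundary while $y\in\mathcal B_\delta$.

It remains to bound the drift of $q$. Consider a period $[s,s+2\pi]$, with $s\in2\pi\mathbb Z$, on which the solution lies in $\mathcal S$. Compare $q$ with the solution of
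$$\dot q_\circ=\mu\cos t\;m(p(s),q_\circ),\qquad q_\circ(s)=q(s).$$
This is the flow of an autonomous unit vector field for time $\mu\sin t$. Therefore $(p(s),q_\circ)$ stays in $\mathcal B_{2\delta}$, and $q_\circ(s+2\pi)=q(s)$. Since $|p(t)-p(s)|\le4\pi\Lambda$ over the period, Grönwall's inequality gives
$$|q(s+2\pi)-q(s)|\le\big(e^{2\pi\mu L}-1\big)\frac{4\pi\Lambda}{D}\le\frac{4\pi\Lambda}D .$$
Within one period, $q$ travels a distance of $4\mu$. Adding the displacement of $p$, we obtain
$$\|y(t)-y_0\|\le4\mu+\frac{4\Lambda t}{D}\le\frac\delta8+\frac\delta2<\delta\qquad\text{for }t\le t_D .$$
Thus the solution remains in $\mathcal S$ on $[0,t_D]$. The reference satisfies $|\Omega_d|=|\dot h|\le2L\mu\le1/16$.

**Step 4: the case $F<1$.** Take the reference $h=e_1$, $q=a_0+\mu\sin t\,e_1$, and put $y=(Ea_0,a_0)$. Again the error is $E(\theta,y)$. Here $\bar g=1$, so (13) gives $|\tilde\Omega|\le\bar F$ and $|\tilde v|\le\Lambda\bar F$ in $\mathcal S$. By (1),
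$$\frac d{dt}(Ea_0)=R(\theta)\big(\tilde vh+\tilde\Omega J(a_0-q)\big),$$
and so $\|\dot y\|\le2\Lambda\bar F/D\le\mu\bar F$.

On the boundary $\theta=\theta_\pm(y)$, equation (13) gives $\mp\dot\theta\ge(w_0-\mu)\bar F$. This strictly exceeds the speed of the boundary, which is at most $2L\mu\bar F=w_0\bar F/4$. Also $\|y(t)-y_0\|\le2\Lambda t/D<\delta$ for $t\le t_D$. Again the solution remains in $\mathcal S$ on $[0,t_D]$.

**Step 5: a single admissible reference.** Each piece constructed above lies in $[0,\frac12]^2$, lasts longer than $2\pi$, and has $v_d=\mu\cos t$ and $|\Omega_d|\le1/16$. Every subinterval of length $2\pi$ contains a half-period on which $\cos t$ has one sign. Over that half-period, $q$ is displaced by at least $2\mu\cos(\pi/16)\ge\mu$.

Concatenate the pieces for all relevant integers $D$. Join consecutive pieces by a turn, a straight segment and a turn. With inputs bounded by one, this takes time at most $2\pi+1$. If there are only finitely many pieces, finish with an indefinite oscillation as in Step 4. Every window of length $6\pi+1$ then contains a displacement of at least $\mu$, so the reference is admissible by Lemma A.2.

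During the piece belonging to $D$, some solution satisfies $D\le|p_E|\le4D$ throughout. Hence $\mathcal T(D)\ge t_D=\delta D/(8\Lambda(D))$. Claims 1 and 2 follow because (4) makes $\mathcal T(D)$ bounded for large $D$. ∎

**Remark 5.2.** A change of inertial frame conjugates $E$, and so replaces $V$ by another definable function. Claim 1 therefore covers every fixed choice of origin.

It also covers a constant positive definite gain matrix $K$ that is not diagonal. Move the base point of both vehicles along the wheel axle by $\ell=K_{12}/K_{11}$, so that $q'=q+\ell Jh$ and $\tilde v'=\tilde v-\ell\tilde\Omega$. This preserves $E$ and preserves admissibility, with different constants. The control law becomes
$$\tilde\Omega=-K_{11}\,\tau(E,q'),\qquad \tilde v'=-\frac{\det K}{K_{11}}\,f\cdot h,$$
which has the form (3).

## 6 Constructive Lyapunov Control with Normalised Steering

Theorem 5.1 shows that faster capture requires the steering gain to be small relative to the speed gain. We now show that such a scaling is enough, with the original Lyapunov function.

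**Theorem 6.1.** *Let $0\le\alpha\le1$ and $N=\sqrt{1+2\mathcal L}$. Consider the gradient design with $V=\mathcal L$, $k_\Omega=1/N$ and $k_v=N^{\alpha-1}$, that is,*
$$\tilde\Omega=\frac{z\cdot Jq-2\sin\theta}{N},\qquad \tilde v=-N^{\alpha-1}\,z\cdot h.\tag{14}$$
*Along every admissible reference, the following hold.*

1. *If $\alpha=1$, then capture is exponential. If $\alpha<1$, then $|p_E(t)|\le C$ whenever $t-t_0\ge C(1+|p_E(t_0)|)^{1-\alpha}$. In both cases, $\mathcal T(D)=O(D^{1-\alpha})$ as $D\to\infty$. The constants depend only on $\alpha,M,T,\varepsilon$.*
2. *The identity is locally exponentially stable and attracts almost every initial error.*

For (14), $\Lambda(D)$ has order $D^\alpha$. Claim 1 therefore shows that the order of the bound in Theorem 5.1 is sharp. For $\alpha=0$, the law (14) is also the unit-gain gradient design for the semialgebraic function $V=N-1$, so the linear bound for constant gains is attained.

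*Proof.* *Claim 1.* The function $N$ is non-increasing, and $\rho\le N\le\rho+3$. Suppose that $N\ge6$, so that $\rho\ge N/2$. Then
$$\dot N=\dot{\mathcal L}/N\le-N^{\alpha-2}\rho^2\eta^2\le-\tfrac14N^\alpha\eta^2.\tag{15}$$
We must show that $\eta$ cannot remain small.

Put $\Delta=|\eta|+1/N$. From (14), $\tilde\Omega=\xi+O(1/N)$ and $|\tilde v|\le\rho|\eta|$. Lemma 4.1 gives
$$\nu=-\xi+O(\Delta),\qquad \frac d{dt}(\hat z\cdot q)=\xi^2+O(\Delta).\tag{16}$$
Since $|\hat z\cdot q|\le M$, it follows that on any interval $\mathcal I$ where $N\ge6$,
$$\int_{\mathcal I}\xi^2\,ds\le2M+C\int_{\mathcal I}\Delta\,ds.\tag{17}$$

Next, apply (2) on a window $[t,t+T]\subset\mathcal I$ to the constant vector $(0,\hat z(t))$. On this window $|\hat z(s)-\hat z(t)|^2\le T\int_t^{t+T}\nu^2$. Using (16) and $\Delta\le2$,
$$\varepsilon\le C\int_t^{t+T}\big(\xi^2+\eta^2+\nu^2\big)ds\le C\int_t^{t+T}\big(\xi^2+\Delta\big)ds.$$
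Let $\mathcal I$ consist of $n$ consecutive windows. Summing and applying (17) gives
$$n\varepsilon\le C_1+C_1\int_{\mathcal I}\Delta\,ds,$$
where $C_1$ does not depend on $n$.

Fix $n\ge3C_1/\varepsilon$ and put $N_0=\max\{6,nT\}$. If $N\ge N_0$ on $\mathcal I$, then $\int_{\mathcal I}\Delta\ge2$ and $\int_{\mathcal I}1/N\le1$. Hence $\int_{\mathcal I}|\eta|\ge1$, and so $\int_{\mathcal I}\eta^2\ge1/(nT)$.

By (15), the quantity $\int_1^Ns^{-\alpha}ds$ drops by at least $1/(4nT)$ on each interval of length $nT$, until $N\le N_0$. This quantity is $\log N$ for $\alpha=1$ and $(N^{1-\alpha}-1)/(1-\alpha)$ for $\alpha<1$. Since the set $\{N\le N_0\}$ is forward invariant, claim 1 follows.

*Claim 2.* The first step follows Hampsey et al. (2023). Each solution is bounded and has $\int|A\zeta|^2dt<\infty$. Hence both $\int_t^{t+T}|A\zeta|^2ds$ and the oscillation of $\zeta$ on $[t,t+T]$ tend to zero. By (2), $\zeta\to0$. Every solution therefore converges to $(0,0)$ or to $(\pi,0)$.

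The rest is a standard cone argument. In the coordinates $(\theta,z)$, the linearisations at these two points are
$$\dot e=-A^\top KAHe,\qquad H=\operatorname{diag}(\pm2,1,1),$$
where $K$ is evaluated at the equilibrium and the plus sign belongs to $(0,0)$. Let $Q(e)=e^\top He$, so that $\dot Q=-2|K^{1/2}AHe|^2$.

Let $\gamma$ be the $L^2$ norm of $AHe$ on $[t,t+T]$. Then $|e(s)-e(t)|\le C\gamma$ on this window, and (2) gives $|e(t)|\le C\gamma$. Therefore
$$Q(e(t+T))\le Q(e(t))-c|e(t)|^2.\tag{18}$$
The second derivatives of the closed-loop vector field in the state are locally bounded, uniformly in $t$. By Grönwall's inequality, (18) also holds, with a smaller $c$, for the difference $e$ of any two nonlinear solutions that lie in a sufficiently small neighbourhood $\mathcal U$ of the equilibrium at time $t$.

At $(0,0)$ the form $Q$ is positive definite, so (18) gives local exponential stability.

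At $(\pi,0)$, fix an integer $j$, and consider the solutions that stay in $\mathcal U$ for $t\ge j$ and converge to $(\pi,0)$. For the difference of any two of them, (18) gives $Q(e(j))\ge\lim_{t\to\infty}Q(e(t))=0$. That is, $2|\theta_1-\theta_2|^2\le|z_1-z_2|^2$ at time $j$. Their states at time $j$ thus lie on a Lipschitz graph over a subset of $\mathbb R^2$, which has measure zero. The flow is a diffeomorphism onto its image, so the corresponding initial states also have measure zero. Taking the union over $j$ proves claim 2. ∎

**Remark 6.2.** Theorem 5.1 of Hampsey et al. (2023) states that the complement of the basin of attraction is the single point $(\pi,0)$. This cannot hold, for the topological reason given by Bhat and Bernstein (2000). Convergence is uniform on compact subsets of the basin, so every loop in the basin is contractible in $\mathbf{SE}(2)$. Each circle $\{p_E=\text{const}\}$ must therefore meet the complement. The proof of claim 2 applies unchanged to the original controller and shows that the complement has measure zero.

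## 7 Circular Trajectories

### 7.1 Results

Consider a circle of radius $r$, traversed at angular rate $\omega>0$, whose centre is at distance $d$ from the origin. It is admissible by Lemma A.2. For $d\ne r$, the average in Theorem 4.2 is
$$\bar\lambda=\frac1{2\pi}\int_0^{2\pi}\frac{d^2\sin^2\phi}{r^2+d^2+2rd\cos\phi}\,d\phi=\frac12\min\Big\{1,\frac{d^2}{r^2}\Big\}.$$
The table gives the time needed to move from $|p_E|=D$ into a fixed, sufficiently large ball. Each entry holds for every initial heading, with constants depending on $r$, $\omega$ and $d$.

| Controller | Offset of the centre | Time as $D\to\infty$ |
|---|---|---|
| Original | $d=0$ | $\dfrac{r^2D^2}{2(r^2\omega^2+\omega^2+2)}+O(D)$ |
| Original | $d\ne0,r$ | $2\max\{1,r^2/d^2\}\log D+O(1)$ |
| (14) with $\alpha=0$ | any | $O(D)$ |
| (14) with $\alpha=1$ | any | $O(\log D)$ |

### 7.2 Discussion

In the simulations of Hampsey et al. (2023), which start close to an elliptical reference, placing the origin at the centre gives the faster response. For a circle and a large initial error, the ordering is reversed. More generally, consider a known periodic reference and origins that do not lie on its path. Theorem 4.2 shows that the rate at large distances is maximised by maximising the mean of $\cos^2\beta$. A good origin is one that the reference moves towards and away from.

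Theorem 5.1 shows that no such tuning of the origin, the definable Lyapunov function or the constant gains gives exponential capture along all admissible references at once. It is a worst-case statement: the reference depends on the design, and the slow solutions for different $D$ start at different times. The theorem does not cover non-definable Lyapunov functions, or feedback laws other than gradient designs.

## 8 Conclusion

Synchrony allows any Lyapunov function of the spatial error to be made non-increasing, but the time needed to close a large distance is limited by the ratio of the gains. Over admissible references, the worst-case order is $D^2$ for the original controller and $D$ for the best definable design with constant gains. It is $D^{1-\alpha}$ for the best definable design with gain ratio $O(D^\alpha)$, where $0\le\alpha<1$. Dividing the original steering correction by $\sqrt{1+2\mathcal L}$ gives exponential capture along every admissible reference, with the smallest order of gain ratio that the lower bound permits.

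## APPENDIX

The first lemma is a regularity statement of a kind that is standard in tame geometry. We include a proof of the uniform version used above.

**Lemma A.1.** *Let $\Phi_D:[0,1]^4\to[-1,1]^k$ be a definable family of maps, and let $Z_D\subset[0,1]^4$ be a definable family of sets. There are $\ell,L>0$ with the following property. For every $D$, there is a closed cube of side $\ell$, contained either in $Z_D$ or in its complement, near which $\Phi_D$ is $C^1$ and on which all its first partial derivatives are bounded by $L$.*

*Proof.* Let $U_D$ be the set of interior points near which $\Phi_D$ is $C^1$. These sets form a definable family by (D1), and have full measure by (D4).

Fix a component $\Phi_{D,i}$, a coordinate direction $e_j$ and a sign. On a line parallel to $e_j$, consider the points of $U_D$ at which $\pm\partial_j\Phi_{D,i}>L$. By (D3), this set has at most $n_0$ components, where $n_0$ does not depend on $D$, $L$ or the line. Each component has length at most $2/L$, because $|\Phi_{D,i}|\le1$. By Fubini's theorem, we can fix $L$ so that the subset of $U_D$ on which all partial derivatives are bounded by $L$ has measure at least $\frac12$ for every $D$.

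Intersect this subset with $Z_D$ and with the complement of $Z_D$. This gives two definable families. For each $D$, one of the two sets has measure at least $\frac14$. Call it $B^0$, and define
$$B^j=\{y:\ y+[0,\ell]e_j\subset B^{j-1}\},\qquad j=1,\dots,4 .$$
By (D1) and (D3), the sections of these sets along coordinate lines have at most $n_1$ components, where $n_1$ does not depend on $D$ or $\ell$. Each step therefore removes measure at most $n_1\ell$. For $\ell<1/(16n_1)$, the set $B^4$ is nonempty. Any $y\in B^4$ satisfies $y+[0,\ell]^4\subset B^0$. ∎

**Lemma A.2.** *Suppose that $|q|,|v_d|\le M$, and that on every interval of length $T$ the position $q$ takes two values at distance at least $\mu>0$. Then (2) holds with an $\varepsilon>0$ that depends only on $M$, $T$ and $\mu$.*

*Proof.* Let $(b_0,b)\in\mathbb R\times\mathbb R^2$ be a unit vector, and put $\varphi=b_0-b\cdot Jq$. The value of the quadratic form in (2) at this vector is
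$$\gamma^2=\int_t^{t+T}\big(\varphi^2+(b\cdot h)^2\big)\,ds .$$
The function $\varphi$ is $M$-Lipschitz and has $L^2$ norm at most $\gamma$. Its supremum norm $\sigma$ on the window therefore tends to zero with $\gamma$, at a rate depending only on $M$ and $T$.

The oscillations of $b\cdot q$ and $b\cdot Jq$ on the window are at most $M\sqrt T\gamma$ and $2\sigma$, respectively. Hence
$$\mu|b|\le M\sqrt T\gamma+2\sigma,\qquad |b_0|\le M|b|+\sigma .$$
Since $(b_0,b)$ is a unit vector, $\gamma$ is bounded away from zero. ∎
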